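\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{abstract}
We ask whether a feedback law computed for noise-free sub-Riemannian optimal transport remains adequate when small noise enters along the control directions. We answer this for left-invariant bracket-generating systems on any connected Lie group, with compactly supported endpoint densities that have two derivatives. As the noise intensity $\epsilon$ vanishes, the relative entropy of the Schr\"odinger bridge with respect to the noisy system driven by the noise-free feedback tends to zero. The cost of the bridge equals the transport cost plus $\epsilon/2$ times the difference of the endpoint entropies, up to $o(\epsilon)$. Its densities converge in $L^1$, uniformly in time. We also show that the spatial derivatives of the bridge feedback stay bounded in mean square, and that the displacement interpolation has bounded entropy. Nothing is assumed about the step, the abnormal geodesics or the regularity of the transport. We illustrate the results on chained systems, where even the measure contraction property fails.
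\end{abstract}

\title[From Optimal Transport back to the Schr\"odinger Bridge]{From Optimal Transport back to the Schr\"odinger Bridge over Sub-Riemannian Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}\label{sec:intro}
A controller for an underactuated ensemble is often designed on a noise-free model and then run on a plant with noisy actuators. When the task is to carry one distribution to another with least effort, how much is lost by designing in this way?

Let $g_1,\dots,g_m$ be left-invariant vector fields on a connected Lie group $G$ of dimension $d$, and let $\mu_0,\mu_f$ be probability measures with densities $\rho_0,\rho_f$. The noise-free problem is
\begin{equation}\label{eq:det}
V_0:=\min\ \E\int_0^1\frac12|a_t|^2dt,\qquad \dot X_t=\sum_{i=1}^m a^i_t\,g_i(X_t),\quad X_0\sim\mu_0,\quad X_1\sim\mu_f,
\end{equation}
where the minimum is over random paths $X$ with control $a$. This is optimal transport for the cost $\frac12\dSR^2$, where $\dSR$ is the sub-Riemannian distance for which the $g_i$ are orthonormal. With noise of intensity $\epsilon$ in the actuators, the dynamics under a feedback $u$ become
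\begin{equation}\label{eq:sde}
dX_t=\sum_{i=1}^m g_i(X_t)\bigl(u^i(t,X_t)\,dt+\sqrt\epsilon\circ dW^i_t\bigr),\qquad X_0\sim\mu_0,
\end{equation}
and the problem becomes
\begin{equation}\label{eq:sto}
V_\epsilon:=\min\Bigl\{\E\int_0^1\frac12|u(t,X_t)|^2dt\ :\ X\text{ solves \eqref{eq:sde}},\ X_1\sim\mu_f\Bigr\}.
\end{equation}
Its solution is the Schr\"odinger bridge. We denote the law of the bridge by $\mathrm P^\epsilon$, its feedback by $u_\epsilon$ and its densities by $\rho^\epsilon_t$.

Adu, Elamvazhuthi and Gharesifard~\cite{AEG} study \eqref{eq:sto} for bracket-generating fields on $\R^d$, as a smooth substitute for \eqref{eq:det}. They prove that $V_\epsilon\to V_0$ and that, along subsequences, the densities and momenta of the bridge converge weakly to those of a minimizer of \eqref{eq:det}. Our question goes in the opposite direction. Problem~\eqref{eq:det} has a bounded, possibly discontinuous, optimal feedback $\bar u$. Let $\mathrm Q^\epsilon$ be the law of \eqref{eq:sde} with $u=\bar u$. Is $\mathrm Q^\epsilon$ close to the bridge? Weak convergence does not decide this. By Girsanov's theorem, closeness in relative entropy requires $u_\epsilon-\bar u$ to be $o(\sqrt\epsilon)$ in mean square.

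We show that the answer is yes on every Lie group when $\rho_0,\rho_f$ are compactly supported and $C^2$. Write $H$ for the entropy with respect to right Haar measure, and $\rho_t$ for the densities of the optimal transport flow. Theorem~\ref{thm:main} states that, as $\epsilon\downarrow0$,
\begin{gather}
\KL(\mathrm P^\epsilon\|\mathrm Q^\epsilon)\to0,\label{eq:main-kl}\\
V_\epsilon=V_0+\frac\epsilon2\bigl(H(\mu_f)-H(\mu_0)\bigr)+o(\epsilon),\label{eq:main-cost}\\
\sup_{0\le t\le1}\|\rho^\epsilon_t-\rho_t\|_{L^1}\to0.\label{eq:main-L1}
\end{gather}
The existence of the densities $\rho_t$ is part of the result (Theorem~\ref{thm:flow}). We also show that the smoothing produced by the noise does not degenerate. The derivatives of $u_\epsilon$ in all directions, actuated or not, are bounded in mean square uniformly in $\epsilon$ (Theorem~\ref{thm:gain}).

For elliptic noise, expansions such as \eqref{eq:main-cost} go back to~\cite{ADPZ}. The general proofs use either a lower Ricci bound or its gradient flow formulation~\cite{EMR,CT,MTV}, or else regularity of the Kantorovich potentials~\cite{Pal,NPPT}. Convergence of the gradients of the Schr\"odinger potentials is proved in~\cite{CCGT} under a curvature bound, and diffusion approximations of elliptic bridges are developed in~\cite{AHMP,MP}. These hypotheses are not available here. The curvature-dimension condition fails whenever $m<d$~\cite{Juillet}, the weaker measure contraction property fails already in the Engel group~\cite{BorzaRizzi}, and abnormal geodesics can destroy the semiconcavity of $\dSR^2$. Even absolute continuity of the optimal flow has required semiconcavity~\cite{FR,BarilariRizzi} or measure contraction and non-branching~\cite{CM}, which hold for step-two Carnot groups (see~\cite[Section~3.3]{Milman}). To our knowledge, \eqref{eq:main-kl}--\eqref{eq:main-L1} are new even for the Heisenberg group, and the entropy bound in Theorem~\ref{thm:flow} is the first that holds in every step.

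We use symmetry in place of curvature. A left translate of a trajectory has the same control. Translating a whole optimal ensemble by a random group element of size $\delta$ therefore costs nothing. It smooths the flow at scale $\delta$, and it changes the two marginals by only $O(\delta^2)$. By duality, the control can then be read off the translated position with error $O(\delta)$. This offsets the factor $1/\delta$ lost in differentiating the smoothing kernel, and so bounds the entropy. The smoothed flow with $\delta\ll\sqrt\epsilon$ turns out to be an almost optimal competitor in \eqref{eq:sto}.

Several ingredients come from earlier work. Reading Sobolev regularity off the duality gap of a translated minimizer is an idea of Brenier~\cite{Brenier}; see also~\cite{Santambrogio}. Euclidean relatives of our derivative bounds appear in~\cite{Kolesnikov,LeonardConvex}. The entropy estimate is a commutator estimate in the spirit of~\cite{DL}. Group convolution is used to regularize the continuity equation in~\cite{AS}, and a smoothed geodesic serves as a competitor in~\cite{EMR}. The time-symmetric form of the bridge energy is that of~\cite{CGP,GLR}.

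Our setting is narrower than that of~\cite{AEG}. We need the group structure and more than continuity of the densities, and we do not treat marginals with Gaussian tails. We obtain no rate in \eqref{eq:main-kl} or \eqref{eq:main-L1}, and we do not claim that two derivatives are necessary.

Section~\ref{sec:bridge} fixes the assumptions and bounds the derivatives of the bridge feedback. Section~\ref{sec:flow} establishes the regularity of the noise-free flow. Section~\ref{sec:limit} proves \eqref{eq:main-kl}--\eqref{eq:main-L1}, and Section~\ref{sec:examples} contains examples.

\section{The Schr\"odinger Bridge over a Lie Group}\label{sec:bridge}
Fix a Euclidean norm on the Lie algebra $\mathfrak g$ and a right Haar measure $dx$ on $G$. For $h\in G$, let $h_\#\mu$ be the image of $\mu$ under $x\mapsto hx$. The following two assumptions are in force throughout.

\begin{assumption}\label{ass:fields}
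The left-invariant fields $g_1,\dots,g_m$ are linearly independent and generate $\mathfrak g$ as a Lie algebra.
\end{assumption}

\begin{assumption}\label{ass:densities}
The densities $\rho_0,\rho_f$ are continuous and compactly supported, and there is a constant $L$ such that
\begin{equation}\label{eq:second-diff}
\bigl\|(e^\zeta)_\#\mu_i+(e^{-\zeta})_\#\mu_i-2\mu_i\bigr\|_{L^1}\le L|\zeta|^2,\qquad i\in\{0,f\},\quad \zeta\in\mathfrak g,\quad|\zeta|\le1.
\end{equation}
\end{assumption}

We identify an absolutely continuous measure with its density. If $\mu$ has density $r$, then $h_\#\mu$ has density $\mathfrak m(h)\,r(h^{-1}\cdot)$, where $\mathfrak m$ is a smooth positive character of $G$. By Taylor's formula, \eqref{eq:second-diff} holds for $C^2$ densities. More generally, it holds when their second derivatives in charts are finite measures.

We write $\nabla f=(g_1f,\dots,g_mf)$, $\Div w=\sum_ig_iw_i$ and $\Delta=\Div\nabla$. The flow of $g_i$ is a right translation. Hence $g_i$ is skew-adjoint for $dx$ and commutes with left translations. The distance $\dSR$ is left-invariant and geodesic, and its closed balls are compact. The entropy and the horizontal Fisher information of a density $r$ are
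\[
H(r)=\int r\log r\,dx,\qquad I(r)=\int_{\{r>0\}}\frac{|\nabla r|^2}{r}\,dx,
\]
and $H=+\infty$ on measures without a density. We take $0<\epsilon\le1$. Constants $C$ may depend on $G$, the fields and the marginals, but never on $\epsilon$, on $t$, or on the smoothing scale $\delta$ introduced later.

Let $\mathrm R^\epsilon$ be the law of \eqref{eq:sde} with $u=0$. Under $\mathrm R^\epsilon$ we have $X_t=X_0B_{\epsilon t}$, where $B$ is the diffusion with generator $\frac12\Delta$ started at the identity. Its semigroup
\[
\mathscr P_\tau f(x)=\E f(xB_\tau)=\int p_\tau(x,y)f(y)\,dy
\]
has a smooth, positive, symmetric kernel. By L\'eandre's theorem, in the form~\cite[Theorem~1]{NS}, $-\epsilon\log p_\epsilon\to\frac12\dSR^2$ uniformly on compact sets. We need only the following consequence: for each compact $K$ there is $M_K$ such that
\begin{equation}\label{eq:leandre}
|\epsilon\log p_\epsilon(x,y)|\le M_K,\qquad x,y\in K,\quad0<\epsilon\le1.
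\end{equation}

We recall the standard description of the bridge; see~\cite{LeonardSurvey,LeonardGirsanov}, or~\cite[Theorem~2.3]{AEG} for $G=\R^d$. Since $p_\epsilon$ is continuous and positive and the marginals have compact support, there are $\alpha=\alpha_\epsilon$ and $\beta=\beta_\epsilon$ with
\begin{equation}\label{eq:system}
e^{\alpha/\epsilon}=\mathscr P_\epsilon\bigl(\rho_fe^{\beta/\epsilon}\bigr),\qquad e^{-\beta/\epsilon}=\mathscr P_\epsilon\bigl(\rho_0e^{-\alpha/\epsilon}\bigr).
\end{equation}
These equations define $\alpha$ and $\beta$ as smooth functions on all of $G$. We normalize them by $\int e^{\beta/\epsilon}d\mu_f=1$. Then \eqref{eq:leandre} and \eqref{eq:system} give
\begin{equation}\label{eq:pot-bound}
|\alpha|\le M_K\quad\text{and}\quad|\beta|\le2M_K\quad\text{on every compact }K\supset\supp\mu_0\cup\supp\mu_f.
\end{equation}
The bridge is $d\mathrm P^\epsilon=\rho_f(X_1)e^{(\beta(X_1)-\alpha(X_0))/\epsilon}\,d\mathrm R^\epsilon$, and
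\begin{equation}\label{eq:value}
V_\epsilon=\epsilon\KL(\mathrm P^\epsilon\|\mathrm R^\epsilon)=\epsilon H(\mu_f)+\int\beta\,d\mu_f-\int\alpha\,d\mu_0.
\end{equation}
Set
\begin{gather*}
\varphi_t=\mathscr P_{\epsilon(1-t)}\bigl(\rho_fe^{\beta/\epsilon}\bigr),\qquad\hat\varphi_t=\mathscr P_{\epsilon t}\bigl(\rho_0e^{-\alpha/\epsilon}\bigr),\\
u_\epsilon=\epsilon\nabla\log\varphi,\qquad\hat u_\epsilon=\epsilon\nabla\log\hat\varphi.
\end{gather*}
Then $\mathrm P^\epsilon$ is the law of \eqref{eq:sde} with $u=u_\epsilon$, its densities are $\rho^\epsilon_t=\varphi_t\hat\varphi_t$, and
\begin{equation}\label{eq:energies}
\frac12\iint|u_\epsilon|^2\rho^\epsilon=V_\epsilon,\qquad\frac12\iint|\hat u_\epsilon|^2\rho^\epsilon=V_\epsilon-\epsilon\bigl(H(\mu_f)-H(\mu_0)\bigr).
\end{equation}
Here and below, $\iint$ denotes integration in $dt\,dx$ over $(0,1)\times G$. The second identity is the first one for the bridge from $\mu_f$ to $\mu_0$, whose potentials are $(-\beta,-\alpha)$, combined with \eqref{eq:value}.

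For $\zeta\in\mathfrak g$, let $Y_\zeta f(x)=\frac d{ds}f(e^{s\zeta}x)|_{s=0}$. These right-invariant fields span every tangent space. The next result therefore controls the full spatial derivative of the feedback.

\begin{theorem}\label{thm:gain}
Suppose that $\rho_0,\rho_f$ are $C^2$, and let $Y=Y_\zeta$. Then
\begin{equation}\label{eq:gain}
\iint|Yu_\epsilon|^2\rho^\epsilon=\int Y^2\alpha\,d\mu_0-\int Y^2\beta\,d\mu_f+\epsilon\int\Bigl(\frac{(Y\rho_f)^2}{\rho_f}-Y^2\rho_f\Bigr)dx,
\end{equation}
where the quotient is $0$ on $\{\rho_f=0\}$. In particular, $\iint|Y_\zeta u_\epsilon|^2\rho^\epsilon\le C|\zeta|^2$ for all $0<\epsilon\le1$.
\end{theorem}

\begin{proof}
A nonnegative function $f\in C^2_c(G)$ satisfies $(Yf)^2\le2\|Y^2f\|_\infty f$, by Taylor's formula along the flow lines of $Y$. Put $b=\beta/\epsilon$ and $\phi=\rho_fe^b\in C^2_c(G)$. Then $N_1:=(Y\phi/\phi)(X_1)$ is square integrable under $\mathrm P^\epsilon$, and $Y\phi$ vanishes wherever $\phi$ does. The formula $\mathscr P_\tau f(x)=\E f(xB_\tau)$ shows that $Y$ commutes with $\mathscr P_\tau$. Hence, for $t<1$,
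\[
N_t:=\E_{\mathrm P^\epsilon}\bigl[N_1\,|\,X_s,\ s\le t\bigr]=\frac{\mathscr P_{\epsilon(1-t)}(Y\phi)}{\varphi_t}(X_t)=(Y\log\varphi_t)(X_t).
\]
Since $Y$ also commutes with $\nabla$, It\^o's formula shows that the quadratic variation of this martingale is $\epsilon^{-1}\int_0^t|Yu_\epsilon|^2(s,X_s)\,ds$. The paths are continuous, so $N_t\to N_1$ in $L^2$ as $t\uparrow1$. Therefore
\[
\iint|Yu_\epsilon|^2\rho^\epsilon=\epsilon\bigl(\E N_1^2-\E N_0^2\bigr).
\]
On the one hand,
\[
\E N_1^2=\int\Bigl(\frac{(Y\rho_f)^2}{\rho_f}+2\,Y\rho_f\,Yb+\rho_f(Yb)^2\Bigr)dx.
\]
On the other hand, $(Y\log\varphi_0)^2=Y^2\varphi_0/\varphi_0-\epsilon^{-1}Y^2\alpha$. By \eqref{eq:system} and the symmetry of $p_\epsilon$,
\[
\int\frac{Y^2\varphi_0}{\varphi_0}\,d\mu_0=\int e^{-b}\,Y^2\phi\,dx=\int\bigl(Y^2\rho_f+2\,Y\rho_f\,Yb+\rho_f(Yb)^2+\rho_fY^2b\bigr)dx.
\]
Subtracting gives \eqref{eq:gain}. In its first two terms, integrate by parts twice and use \eqref{eq:pot-bound}. For the last term, use the first sentence of the proof.
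\end{proof}

\section{Eulerian Regularity of the Optimal Flow}\label{sec:flow}
Problem~\eqref{eq:det} has minimizers, which we call optimal ensembles. Each is concentrated on constant-speed minimizing geodesics from $\supp\mu_0$ to $\supp\mu_f$~\cite[Chapter~7]{Villani}. In particular, its paths stay in a fixed compact set and its controls are bounded.

We first construct the noise-free feedback. Let $c=\frac12\dSR^2$. Kantorovich duality~\cite[Theorem~5.10]{Villani} gives continuous functions $f_0$ on $\supp\mu_0$ and $f_1$ on $\supp\mu_f$ such that $f_1(y)-f_0(x)\le c(x,y)$ and $\int f_1d\mu_f-\int f_0\,d\mu_0=V_0$. Subtracting a common constant, we may assume $f_1\le0$. Define
\begin{align*}
\lambda_1(y)&=\min\Bigl\{0,\ \min_{x\in\supp\mu_0}\bigl(f_0(x)+c(x,y)\bigr)\Bigr\},\\
\lambda_t(x)&=\max_{y\in G}\Bigl(\lambda_1(y)-\frac{c(x,y)}{1-t}\Bigr),\qquad0\le t<1.
\end{align*}
The function $\lambda_1$ is $\dSR$-Lipschitz and compactly supported. Its Hopf--Lax evolution $\lambda$ is then Lipschitz on $[0,1]\times G$~\cite[Section~3]{AGS}. It is compactly supported because $\lambda_1\le\lambda_t\le0$. We have $\lambda_1(y)-\lambda_0(x)\le c(x,y)$ for all $x,y$. Moreover, $\lambda_1\ge f_1$ on $\supp\mu_f$ and $\lambda_0\le f_0$ on $\supp\mu_0$. It follows that
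\begin{equation}\label{eq:dual}
V_0=\int\lambda_1\,d\mu_f-\int\lambda_0\,d\mu_0.
\end{equation}
The distributional derivatives $\partial_t\lambda$ and $\nabla\lambda$ are bounded functions. The noise-free feedback is a bounded Borel version of
\[
\bar u:=\nabla\lambda.
\]
By the triangle inequality, $\lambda_{t+s}(y)-\lambda_t(x)\le c(x,y)/s$. Taking $y=x\exp(s\sum_ib_ig_i)$ and letting $s\downarrow0$ gives $\partial_t\lambda+b\cdot\bar u\le\frac12|b|^2$ a.e., for each $b\in\mathbb Q^m$. Hence
\begin{equation}\label{eq:HJ}
\partial_t\lambda+\tfrac12|\bar u|^2\le0\quad\text{a.e.}
\end{equation}

\begin{theorem}\label{thm:flow}
Let $X$ be an optimal ensemble with control $a$.
\begin{enumerate}
\item For every $t\in[0,1]$, the law of $X_t$ has a density $\rho_t$ of finite entropy, and $|H(\rho_t)-H(\rho_s)|\le C|t-s|^{1/2}$. The map $t\mapsto\rho_t$ is continuous into $L^1$.
\item Almost surely, $a_t=\bar u(t,X_t)$ for a.e.\ $t$. Moreover, for $|\zeta|\le1$,
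\[
\iint|\bar u(t,e^\zeta x)-\bar u(t,x)|^2\rho_t(x)\le C|\zeta|^2.
\]
\end{enumerate}
\end{theorem}

The proof rests on a random left translation and on two lemmas. Fix an even, nonnegative $\theta\in C_c^\infty(\mathfrak g)$, supported in the unit ball, with $\int\theta^2=1$. Let $\xi$ have density $\theta^2$ and be independent of everything else, and put
\[
A=\exp(\delta\xi),\qquad0<\delta\le\delta_0.
\]
We choose $\delta_0\le1$ so that $\exp$ is a diffeomorphism near the closed ball of radius $\delta_0$. Then $A$ has the smooth density $\eta(e^\zeta)=\delta^{-d}\theta(\zeta/\delta)^2/J(\zeta)$, where $J>0$ is the Jacobian of $\exp$. By right invariance, $Ax$ has density $k(x,z)=\eta(zx^{-1})$. For a finite measure $\nu$ and a point $x$, set
\[
\nu^\delta(z)=\int k(x,z)\,\nu(dx),\qquad S(x)=(\nabla_z\log k)(x,Ax).
\]

\begin{lemma}\label{lem:smoothing}
Let $K$ be compact and let $\nu$ be a probability measure on $K$.
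\begin{enumerate}
\item For $x\in K$, we have $\E S(x)=0$ and $\delta|S(x)|\le\Xi$. Here $\Xi$ is a square integrable function of $\xi$ that does not depend on $x$ or $\delta$.
\item $H(\nu^\delta)\to H(\nu)$ as $\delta\downarrow0$.
\item $\delta^2I(\nu^\delta)\le\E\,\Xi^2$. If $\nu$ has a density, then $\delta^2I(\nu^\delta)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\E S(x)=\int\nabla_zk(x,z)\,dz=0$. The derivative of $\eta(zx^{-1})$ along $g_i$ in $z$ is the derivative of $\eta$ along the left-invariant field $\mathrm{Ad}_xg_i$. For $x\in K$, this field has bounded coefficients in exponential coordinates. We may therefore take $\Xi=C_K\bigl(1+|D\theta(\xi)|/\theta(\xi)\bigr)$, which is square integrable because $\xi$ has density $\theta^2$.

(2) Translation by $h$ changes the entropy by $\log\mathfrak m(h)$, so convexity gives $H(\nu^\delta)\le H(\nu)+C\delta$. The reverse bound in the limit follows from the weak lower semicontinuity of $H$ on measures carried by a fixed compact set.

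(3) Let $U\sim\nu$ and $Z=AU$. Then
\begin{equation}\label{eq:score}
\nabla\log\nu^\delta(Z)=\E[S(U)\,|\,Z].
\end{equation}
Thus $\delta|\nabla\log\nu^\delta(Z)|\le\E[\Xi\,|\,Z]$. This gives the bound, and shows that the squares of these random variables are uniformly integrable as $\delta$ varies. It remains to prove that their means $\delta\|\nabla\nu^\delta\|_{L^1}$ tend to zero when $\nu$ has a density. Let $r\in C_c^1(G)$ be supported in a fixed compact neighborhood of $K$. Since $\nabla$ commutes with left translations, $\|\nabla r^\delta\|_{L^1}\le\|\nabla r\|_{L^1}$. Using (1) on that neighborhood,
\[
\delta\|\nabla\nu^\delta\|_{L^1}\le\delta\|\nabla r\|_{L^1}+C\|\nu-r\|_{L^1}.
\]
Let $\delta\downarrow0$, and then let $r\to\nu$ in $L^1$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $(r_t)_{0\le t\le1}$ be a weakly continuous curve of probability densities. Suppose that $\iint|w|^2r<\infty$ and that $\partial_tr+\Div(wr)=0$ in the sense of distributions. Then
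\begin{equation}\label{eq:test}
\int\lambda_1r_1\,dx-\int\lambda_0r_0\,dx\le\iint\Bigl(w\cdot\bar u-\frac12|\bar u|^2\Bigr)r.
\end{equation}
Consequently, if $Z$ is a random horizontal path with bounded control $a$ and every $Z_t$ has a density, then
\begin{equation}\label{eq:test-path}
\frac12\E\int_0^1|a_t-\bar u(t,Z_t)|^2dt\le\frac12\E\int_0^1|a_t|^2dt-\E\bigl[\lambda_1(Z_1)-\lambda_0(Z_0)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
On $[\tau,1-\tau]\times G$, mollify $\lambda$ in time and replace it by $\E\lambda(t,Ax)$ in space. The result is smooth and compactly supported, so it can be tested against the continuity equation. Both operations commute with $\partial_t$ and $\nabla$. The derivatives therefore converge to $\partial_t\lambda$ and $\bar u$ boundedly and, along a subsequence, almost everywhere. By dominated convergence, and then letting $\tau\downarrow0$, the left side of \eqref{eq:test} equals $\iint(\partial_t\lambda+w\cdot\bar u)r$. Now use \eqref{eq:HJ}. For \eqref{eq:test-path}, let $r_t$ be the density of $Z_t$, take $w(t,Z_t)=\E[a_t\,|\,Z_t]$, and complete the square.
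\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We bound the duality gap of a translated ensemble, use it to control the entropy of the smoothed flow, and then remove the smoothing.

For $h\in G$, let
\[
D(h)=V_0-\E\bigl[\lambda_1(hX_1)-\lambda_0(hX_0)\bigr].
\]
Since $c$ is left-invariant, $D\ge0$. By \eqref{eq:dual} and \eqref{eq:second-diff}, we have $D(e^\zeta)+D(e^{-\zeta})\le2L\|\lambda\|_\infty|\zeta|^2$. Hence
\begin{equation}\label{eq:gap}
0\le D(e^\zeta)\le C|\zeta|^2,\qquad|\zeta|\le1.
\end{equation}

The path $Z=AX$ has the same control $a$ as $X$. Define
\begin{equation}\label{eq:smoothed}
r_t(z)=\E k(X_t,z),\qquad j_t(z)=\E[a_tk(X_t,z)],\qquad v=j/r\ \text{ on }\{r>0\}.
\end{equation}
Thus $r_t$ is the density of $Z_t$, and $v(t,Z_t)=\E[a_t\,|\,Z_t]$. The function $r$ is smooth in $z$ and Lipschitz in $t$. It is supported in a compact set independent of $\delta$, and $|j|\le Cr$. The identity $k(xh,zh)=k(x,z)$ gives $\frac d{dt}k(X_t,z)=-a_t\cdot\nabla_zk(X_t,z)$, so that $\partial_tr+\Div j=0$. Conditional expectation is the best mean square predictor, so \eqref{eq:test-path} and \eqref{eq:gap} give
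\begin{equation}\label{eq:predict}
\E\int_0^1|a_t-v(t,Z_t)|^2dt\le\E\int_0^1|a_t-\bar u(t,Z_t)|^2dt\le2\,\E D(A)\le C\delta^2.
\end{equation}

Apply the chain rule to $(r+\kappa)\log(r+\kappa)-\kappa\log\kappa$ and let $\kappa\downarrow0$. The limit is justified by $|j\cdot\nabla r|/(r+\kappa)\le C|\nabla r|$. We find that $t\mapsto H(r_t)$ is absolutely continuous, with
\begin{equation}\label{eq:dH}
\frac d{dt}H(r_t)=\int v\cdot\nabla r_t\,dz.
\end{equation}
By \eqref{eq:score}, the right side equals $\E[v(t,Z_t)\cdot S(X_t)]$. Since $\xi$ is independent of $X$, Lemma~\ref{lem:smoothing}(1) gives $\E[a_t\cdot S(X_t)]=0$. Therefore
\[
\Bigl|\frac d{dt}H(r_t)\Bigr|^2=\bigl|\E\bigl[(v(t,Z_t)-a_t)\cdot S(X_t)\bigr]\bigr|^2\le\frac{\E\,\Xi^2}{\delta^2}\,\E|a_t-v(t,Z_t)|^2.
\]
By \eqref{eq:predict}, the time integral of the right side is bounded independently of $\delta$. Hence $|H(r_t)-H(r_s)|\le C|t-s|^{1/2}$. Let $\delta\downarrow0$, using Lemma~\ref{lem:smoothing}(2) and $H(\mu_0)<\infty$. Every time marginal of $X$ then has finite entropy, and thus a density $\rho_t$, and the stated estimate holds.

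Pinsker's inequality gives
\[
\tfrac18\|\rho_s-\rho_t\|_{L^1}^2\le\tfrac12H(\rho_s)+\tfrac12H(\rho_t)-H\bigl(\tfrac12(\rho_s+\rho_t)\bigr).
\]
As $s\to t$, we have $\rho_s\to\rho_t$ weakly and $H(\rho_s)\to H(\rho_t)$. By lower semicontinuity, the right side tends to zero. This proves (1).

We may now apply \eqref{eq:test-path} to $Z=e^\zeta X$, which gives
\[
\E\int_0^1|a_t-\bar u(t,e^\zeta X_t)|^2dt\le2D(e^\zeta).
\]
The case $\zeta=0$ is the first assertion of (2). The second then follows from \eqref{eq:gap}.
\end{proof}

\section{From Optimal Transport to the Schr\"odinger Bridge}\label{sec:limit}
Since $\bar u$ is bounded, \eqref{eq:sde} with $u=\bar u$ has a unique weak solution. Its law $\mathrm Q^\epsilon$ is given by
\begin{equation}\label{eq:Q}
\log\frac{d\mathrm Q^\epsilon}{d\mathrm R^\epsilon}=\frac1{\sqrt\epsilon}\int_0^1\bar u(t,X_t)\cdot dW_t-\frac1{2\epsilon}\int_0^1|\bar u(t,X_t)|^2dt.
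\end{equation}
Here $W$ is the Brownian motion driving $\mathrm R^\epsilon$. It is a functional of the path, because the $g_i$ are linearly independent.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:fields} and~\ref{ass:densities}, let $(\rho_t)$ be the densities of any optimal ensemble. As $\epsilon\downarrow0$:
\begin{enumerate}
\item $V_\epsilon=V_0+\frac\epsilon2\bigl(H(\mu_f)-H(\mu_0)\bigr)+o(\epsilon)$;
\item $\iint|u_\epsilon-\bar u|^2\rho^\epsilon=o(\epsilon)$ and $\KL(\mathrm P^\epsilon\|\mathrm Q^\epsilon)\to0$;
\item $\sup_{0\le t\le1}\|\rho^\epsilon_t-\rho_t\|_{L^1}\to0$ and $\iint|u_\epsilon\rho^\epsilon-\bar u\rho|\to0$.
\end{enumerate}
\end{theorem}

By (2) and Pinsker's inequality, $\mathrm P^\epsilon$ and $\mathrm Q^\epsilon$ merge in total variation on path space. The noise-free feedback therefore steers the noisy system to a terminal law that tends to $\mu_f$ in total variation. By (3), it also tracks $\rho_t$ in total variation, uniformly in time. Part (3) upgrades the convergence in~\cite[Theorem~4.1]{AEG} from weak to strong in our setting. No subsequence is needed, so $(\rho_t)$ is the same for all optimal ensembles.

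We prove the theorem by bounding the remainder
\[
\mathcal R_\epsilon:=V_\epsilon-V_0-\frac\epsilon2\bigl(H(\mu_f)-H(\mu_0)\bigr)
\]
from below and from above.

\begin{proposition}\label{prop:lower}
For every $0<\epsilon\le1$,
\[
\mathcal R_\epsilon\ge\frac14\iint\bigl(|u_\epsilon-\bar u|^2+|\hat u_\epsilon+\bar u|^2\bigr)\rho^\epsilon.
\]
\end{proposition}

\begin{proof}
The equations $\partial_t\varphi=-\frac\epsilon2\Delta\varphi$ and $\partial_t\hat\varphi=\frac\epsilon2\Delta\hat\varphi$ give $\partial_t\rho^\epsilon+\Div(w\rho^\epsilon)=0$ with $w=\frac12(u_\epsilon-\hat u_\epsilon)$. Expanding the squares, the right side of the claim equals
\[
\frac14\iint\bigl(|u_\epsilon|^2+|\hat u_\epsilon|^2\bigr)\rho^\epsilon-\iint\Bigl(w\cdot\bar u-\frac12|\bar u|^2\Bigr)\rho^\epsilon.
\]
By \eqref{eq:energies}, the first term equals $V_\epsilon-\frac\epsilon2(H(\mu_f)-H(\mu_0))$. By \eqref{eq:test} and \eqref{eq:dual}, the second integral is at least $V_0$.
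\end{proof}

For the upper bound we compare the bridge with the smoothed flow $r_t=\rho_t^\delta$ of \eqref{eq:smoothed}. This flow has slightly wrong marginals, and it can charge points where $\rho_0$ or $\rho_f$ vanishes. We therefore compare both curves with an auxiliary bridge that is positive on a larger set.

\begin{proposition}\label{prop:upper}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\downarrow0$ such that, for all $0<\epsilon\le1$, $0<\delta\le\delta_0$ and $t\in[0,1]$,
\[
\mathcal R_\epsilon+\frac\epsilon4\|\rho^\epsilon_t-\rho^\delta_t\|_{L^1}^2\le C\delta^2+\frac{\epsilon^2}8\int_0^1I(\rho^\delta_s)\,ds+\epsilon\,\omega(\delta).
\]
Here $\rho_t^\delta$ denotes the smoothing of $\rho_t$ by $A$.
\end{proposition}

\begin{proof}
We use the notation $r,v$ of \eqref{eq:smoothed}. Let $K$ be a compact set containing the supports of $\mu_0$, $\mu_f$ and all the $r_t$. Choose $\chi\in C_c(G)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Put
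\begin{gather*}
\kappa=\delta+\|r_0-\rho_0\|_\infty+\|r_1-\rho_f\|_\infty,\\
\sigma_0=\rho_0+\kappa\chi,\qquad\sigma_1=\rho_f+\kappa\chi,\qquad N=1+\kappa\int\chi\,dx.
\end{gather*}
Then $\sigma_0\ge r_0$ and $\sigma_1\ge r_1$, and both $\sigma_i$ have mass $N$ and are positive on $K$. Since $\rho_0$ and $\rho_f$ are continuous, $N\to1$ as $\delta\downarrow0$. Define, in this order,
\[
\psi_t=\mathscr P_{\epsilon(1-t)}\bigl(\sigma_1e^{\beta/\epsilon}\bigr),\qquad\tilde\alpha=\epsilon\log\psi_0,\qquad\hat\psi_t=\mathscr P_{\epsilon t}\bigl(\sigma_0e^{-\tilde\alpha/\epsilon}\bigr).
\]
The functions $\psi$ and $\hat\psi$ are continuous and positive on $[0,1]\times K$, and smooth for $0<t<1$. Applying \eqref{eq:leandre} and \eqref{eq:pot-bound} on $\supp\chi$ gives $|\beta|+|\tilde\alpha|\le C$ on $K$. By Jensen's inequality, the symmetry of $p_\epsilon$ and \eqref{eq:system},
\begin{equation}\label{eq:jensen}
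\int(\tilde\alpha-\alpha)\,d\mu_0\le\epsilon\log\int\psi_0\,e^{-\alpha/\epsilon}d\mu_0=\epsilon\log\int\sigma_1\,dx=\epsilon\log N.
\end{equation}

We first compare the auxiliary bridge with $\mathrm P^\epsilon$. Let $\mathrm R^{\epsilon,x}$ be the law of the uncontrolled diffusion started at $x$, and let
\[
\tilde{\mathrm P}=\frac1N\,\sigma_1(X_1)\,e^{(\beta(X_1)-\tilde\alpha(X_0))/\epsilon}\int\mathrm R^{\epsilon,x}\,\sigma_0(x)\,dx.
\]
This is a probability measure with time marginals $\tilde\rho_t=\psi_t\hat\psi_t/N$. Since $\rho_0\le\sigma_0$ and $\rho_f\le\sigma_1$, we have $d\mathrm P^\epsilon/d\tilde{\mathrm P}\le Ne^{(\tilde\alpha-\alpha)(X_0)/\epsilon}$. By \eqref{eq:jensen}, $\KL(\mathrm P^\epsilon\|\tilde{\mathrm P})\le2\log N$. Pinsker's inequality then gives
\begin{equation}\label{eq:aux-close}
\|\rho^\epsilon_t-\tilde\rho_t\|_{L^1}^2\le4\log N.
\end{equation}

We next compare it with the smoothed flow. The functions $\ell^+=\epsilon\log\psi$ and $\ell^-=\epsilon\log\hat\psi$ satisfy
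\[
\pm\partial_t\ell^\pm+\frac\epsilon2\Delta\ell^\pm+\frac12|\nabla\ell^\pm|^2=0.
\]
Let $e(t)=\frac12\int|v|^2r_t\,dx+\frac{\epsilon^2}8I(r_t)$. Using $\partial_tr+\Div(vr)=0$, integrating by parts and applying \eqref{eq:dH}, we get for a.e.\ $t$
\begin{align*}
\pm\frac d{dt}\int\ell^\pm_tr_t\,dx
&=\int\Bigl(\nabla\ell^\pm\cdot\Bigl(\pm v+\frac\epsilon2\nabla\log r\Bigr)-\frac12|\nabla\ell^\pm|^2\Bigr)r_t\,dx\\
&\le\frac12\int\Bigl|\pm v+\frac\epsilon2\nabla\log r\Bigr|^2r_t\,dx=e(t)\pm\frac\epsilon2\frac d{dt}H(r_t).
\end{align*}
Integrate the inequality with the plus sign over $[t,1]$, integrate the one with the minus sign over $[0,t]$, and add. This gives
\[
\epsilon\int r_t\log\frac{r_t}{\psi_t\hat\psi_t}\,dx\le\int_0^1e(s)\,ds+\frac\epsilon2\bigl(H(r_0)+H(r_1)\bigr)-\int\ell^+_1r_1\,dx-\int\ell^-_0r_0\,dx.
\]
On $K$ we have $\ell_1^+=\beta+\epsilon\log\sigma_1$ and $\ell_0^-=-\tilde\alpha+\epsilon\log\sigma_0$. Since $\int r_i\log\sigma_i\,dx\ge H(r_i)$, it follows that
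\begin{multline}\label{eq:verification}
\epsilon\KL(r_t\|\tilde\rho_t)\le\int_0^1e(s)\,ds-\frac\epsilon2\bigl(H(r_0)+H(r_1)\bigr)\\
-\int\beta r_1\,dx+\int\tilde\alpha r_0\,dx+\epsilon\log N.
\end{multline}

It remains to estimate the right side. Since $v$ is a conditional expectation of the optimal control,
\[
\int_0^1e(s)\,ds\le V_0+\frac{\epsilon^2}8\int_0^1I(r_s)\,ds.
\]
Since $\xi$ and $-\xi$ have the same law, \eqref{eq:second-diff} gives $\|r_0-\rho_0\|_{L^1}+\|r_1-\rho_f\|_{L^1}\le L\delta^2$. The uniform bounds on $\beta$ and $\tilde\alpha$, together with \eqref{eq:jensen} and \eqref{eq:value}, now yield
\begin{align*}
-\int\beta r_1\,dx+\int\tilde\alpha r_0\,dx&\le-\int\beta\,d\mu_f+\int\alpha\,d\mu_0+\epsilon\log N+C\delta^2\\
&=-V_\epsilon+\epsilon H(\mu_f)+\epsilon\log N+C\delta^2.
\end{align*}
Substituting into \eqref{eq:verification}, we obtain
\[
\mathcal R_\epsilon+\epsilon\KL(r_t\|\tilde\rho_t)\le C\delta^2+\frac{\epsilon^2}8\int_0^1I(r_s)\,ds+\epsilon\,\omega_1(\delta),
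\]
where
\[
\omega_1(\delta)=2\log N+\tfrac12|H(r_0)-H(\mu_0)|+\tfrac12|H(r_1)-H(\mu_f)|.
\]
By Lemma~\ref{lem:smoothing}(2), $\omega_1(\delta)\to0$. Finally, Pinsker's inequality and \eqref{eq:aux-close} give
\[
\|\rho_t^\epsilon-r_t\|_{L^1}^2\le4\KL(r_t\|\tilde\rho_t)+8\log N.
\]
The claim follows with $\omega=\omega_1+2\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:flow}(1), every time marginal of the optimal ensemble has a density. Lemma~\ref{lem:smoothing}(3) and dominated convergence therefore give
\[
\Theta(\delta):=\delta^2\int_0^1I(\rho^\delta_s)\,ds\to0\qquad\text{as }\delta\downarrow0.
\]
The family $\{\rho_t\}$ is compact in $L^1$, again by Theorem~\ref{thm:flow}(1). Smoothing by $A$ is an $L^1$ contraction that converges strongly to the identity, so $\sup_t\|\rho_t^\delta-\rho_t\|_{L^1}\to0$.

Fix $\tau>0$ and take $\delta=\sqrt{\tau\epsilon}$ in Proposition~\ref{prop:upper}. For small $\epsilon$,
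\[
\frac{\mathcal R_\epsilon}\epsilon+\frac14\sup_t\|\rho^\epsilon_t-\rho_t^\delta\|_{L^1}^2\le C\tau+\frac{\Theta(\delta)}{8\tau}+\omega(\delta).
\]
Both terms on the left are nonnegative, the first by Proposition~\ref{prop:lower}. Letting $\epsilon\downarrow0$ and then $\tau\downarrow0$ proves (1) and the first assertion of (3).

Proposition~\ref{prop:lower} now gives $\iint|u_\epsilon-\bar u|^2\rho^\epsilon\le4\mathcal R_\epsilon=o(\epsilon)$. Under $\mathrm P^\epsilon$, the process $W_t-\epsilon^{-1/2}\int_0^tu_\epsilon(s,X_s)\,ds$ is a Brownian motion. Hence \eqref{eq:Q}, \eqref{eq:value} and \eqref{eq:energies} give
\begin{align*}
\KL(\mathrm P^\epsilon\|\mathrm Q^\epsilon)&=\KL(\mathrm P^\epsilon\|\mathrm R^\epsilon)-\E_{\mathrm P^\epsilon}\log\frac{d\mathrm Q^\epsilon}{d\mathrm R^\epsilon}\\
&=\frac1{2\epsilon}\iint|u_\epsilon-\bar u|^2\rho^\epsilon\le\frac{2\mathcal R_\epsilon}\epsilon\to0.
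\end{align*}
This proves (2). Finally,
\[
\iint|u_\epsilon\rho^\epsilon-\bar u\rho|\le\Bigl(\iint|u_\epsilon-\bar u|^2\rho^\epsilon\Bigr)^{1/2}+\|\bar u\|_\infty\sup_t\|\rho_t^\epsilon-\rho_t\|_{L^1}\to0,
\]
which completes the proof of (3).
\end{proof}

\section{Examples}\label{sec:examples}
Assumption~\ref{ass:fields} covers all Carnot groups, the unicycle on $SE(2)$, and the ball rolling on a plane, whose configuration group is $\R^2\times SO(3)$. It also covers the Heisenberg fields of~\cite[Example~5.3]{AEG}, although the densities chosen there are not compactly supported. The following example shows that the theorems apply where measure contraction fails, and that they could not be proved by discarding abnormal geodesics as a negligible set.

\begin{example}
For $d\ge4$, consider the chained system on $\R^d$ given by
\[
g_1=\partial_1,\qquad g_2=\partial_2+x_1\partial_3+x_3\partial_4+\dots+x_{d-1}\partial_d.
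\]
Write $w=(x_1,x_3,\dots,x_d)$, and let $\Lambda(w_1,\dots,w_{d-1})=(0,w_1,\dots,w_{d-2})$. The two fields are left-invariant for the group law
\[
(x_2,w)\cdot(x_2',w')=\bigl(x_2+x_2',\ e^{x_2'\Lambda}w+w'\bigr),
\]
and Lebesgue measure is a Haar measure. This is the model filiform group of step $d-1$, and $d=4$ gives the Engel group. The coefficients are affine, so the system also belongs to the class studied in~\cite{AEG}. It satisfies no measure contraction property~\cite[Corollary~1.10]{BorzaRizzi}. Nevertheless, Theorems~\ref{thm:gain}, \ref{thm:flow} and~\ref{thm:main} hold for every pair of compactly supported $C^2$ densities. The supports need not be connected, and the transport need not be continuous.

For an explicit case, let $\rho_0$ be any such density, and let $\mu_f$ be the image of $\mu_0$ under
\[
T(x)=(sx_1+b,\,x_2,\dots,x_d),\qquad s>0,\quad b\in\R.
\]
We have $\dSR(x,y)\ge|y_1-x_1|$, with equality when the other coordinates agree. Increasing maps are optimal on the line, so the segments from $x$ to $T(x)$ form an optimal ensemble. Along each segment, the second control vanishes and $x_3$ is constant. The linearized dynamics then conserve $\delta x_4-x_3\,\delta x_2$, so the endpoint map is not a submersion. Thus all of the mass travels along abnormal geodesics. Since $H(\mu_f)=H(\mu_0)-\log s$, Theorem~\ref{thm:main} gives
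\[
V_\epsilon=\frac12\int\bigl((s-1)x_1+b\bigr)^2d\mu_0-\frac\epsilon2\log s+o(\epsilon).
\]
To first order, the noise lowers the cost of spreading the ensemble and raises the cost of concentrating it, by an amount that does not depend on the step.
\end{example}

\end{document}
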